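# Growth Rates of Branch-and-Bound Trees for a Family of Mixed-Integer Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the enumeration tree grows as the bound on the number of positive variables in a quadratic program is tightened. The objective is diagonal plus low-rank, with a Gaussian linear term. The other data are arbitrary, subject to boundedness, density and interior-point assumptions. Suppose that $m$ of the $n$ variables must be removed from the continuous optimum, where $\ln^2 n\le m\le n^{2/3}/\ln n$, and that the objective is not reformulated. With high probability the gap is cubic in $m$, and the smallest tree that branches on variables has $\rho_1^{m+o(m)}$ nodes, with or without cutting planes. A rescaled form of Bienstock's branching rule attains this size. The worst rule that branches on variables strictly between bounds needs $\rho_2^{m+o(m)}$ nodes. The constants $\rho_1\approx1.72$ and $\rho_2\approx2.75$ do not depend on the data. Even branching by hyperplanes needs $1.1^m$ nodes.

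## 1 Introduction.

We consider the non-compact version of the problem **QMIP** studied by Bienstock [1]:

$$\min\ f(x)=\sum_j d_jx_j^2+\|Fx\|^2+c^Tx$$

subject to

$$Ax\le b \tag{1}$$

$$|supp(x)|\le K \tag{2}$$

$$0\le x_j\le u_j,\qquad\text{all } j. \tag{3}$$

Here $x$ is an $n$-vector of holdings, $\|Fx\|^2$ is the risk due to a few common factors, and $d_j$ is the specific risk of asset $j$. Let $P$ be the polytope given by (1) and (3), let $x^*$ minimize $f$ over $P$, and let $J=supp(x^*)$. We call

$$m=|J|-K$$

the *excess*. We write $OPT$ for the value of QMIP and $\Delta=OPT-f(x^*)$ for the gap.

Table 3 of [1] follows one such problem as $K$ is lowered one unit at a time. Toward the end of the table, each step multiplies the number of nodes by about three. That paper attributes the difficulty to the lack of violated cuts, and mentions branching by hyperplanes as a direction to explore.

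The table suggests a question. Does each unit of excess multiply the tree by a fixed factor, and what determines that factor? One would expect it to depend on the covariances and the constraints. We show that, in the model below, the best and the worst factor are both absolute constants.

### 1.1 Structure of problems

Fix a constant $\Gamma\ge1$. We choose units so that individual holdings are of order one, and make four assumptions.

- **(A1)** $1/\Gamma\le d_j,u_j\le\Gamma$ for all $j$.
- **(A2)** Every vector $v$ in the span $V$ of the rows of $A$ and $F$ satisfies $\|v\|_\infty\le\Gamma\|v\|/\sqrt n$.
- **(A3)** Some $x^0$ satisfies $Ax^0\le b$, $\|Fx^0\|^2\le\Gamma n$, and $1/\Gamma\le x^0_j\le u_j-1/\Gamma$ for all $j$.
- **(A4)** The $c_j$ are independent normal variables, with means in $[-\Gamma,\Gamma]$ and standard deviations in $[1/\Gamma,\Gamma]$.

Only $c$ is random. Equations may be included in (1) as pairs of inequalities. Assumption (A2) says that the rows are dense. It involves only their span, so the conditioning of $A$ plays no role. If $\Pi$ is the orthogonal projection onto $V$, then (A2) says that the columns of $\Pi$ have norm at most $\Gamma/\sqrt n$. Hence $\dim V\le\Gamma^2$.

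### 1.2 Size of the tree

A *node* is a pair $(D,U)$ of disjoint sets: the variables branched down and the variables branched up. Its *relaxation* minimizes $f$ over the points of $P$ with

$$x_j=0\quad(j\in D),\qquad\sum_{j\notin U}x_j/u_j\le K-|U|. \tag{4}$$

The inequality is the surrogate constraint of [1]. The usual formulation with $0$-$1$ variables $z_j\ge x_j/u_j$ gives the same bound.

The *basic algorithm* uses these bounds, adds no cuts, and always branches at an unfathomed node whose relaxation has the smallest value. A *branching rule* selects an unbranched variable that is strictly between bounds in the solution $x$ of the node. Such a variable exists unless $x$ satisfies (2). We single out two rules.

- The *furthest rule* maximizes $\sqrt{d_j}\min\{x_j,u_j-x_j\}$. For a constant diagonal this is the rule used in [1].
- The *smallest rule* minimizes $\sqrt{d_j}\,x_j$.

Our lower bound allows much more. Let

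$$X(D,U)=\{x\in P:\ x_j=0\ (j\in D),\ |supp(x)\setminus U|\le K-|U|\}.$$

A *certificate* is a tree, branching on any variables at all, such that $f\ge OPT$ on $conv\,X(D,U)$ for every leaf $(D,U)$. Every completed run of the basic algorithm is a certificate. This remains true if arbitrary locally valid cuts are added, in $x$ or in $(x,z)$.

To define the constants, let $H(p)=-p\ln p-(1-p)\ln(1-p)$. For $k\ge0$ and $g>0$ put

$$\Phi(k,g)=\sup\left\{\int_\tau^\infty H(p(s))\,ds\ :\ \tau+\int_\tau^\infty p(s)\,ds\ge k,\ \ \int_\tau^\infty s^2p(s)\,ds\le g\right\}, \tag{5}$$

the supremum being over $\tau\ge0$ and measurable $p:[\tau,\infty)\to[0,1]$. Set

$$\rho_1=e^{\Phi(1,1/3)},\qquad\rho_2=e^{\Phi(0,1/3)}.$$

We will prove that $1<\rho_1<\rho_2$, and that

$$\ln\rho_2=\left(\tfrac{3\sqrt\pi}{4}\,(1-2^{-1/2})\,\zeta(3/2)\right)^{2/3},\qquad\rho_2=2.749\ldots \tag{6}$$

The value $\rho_1\approx1.72$ comes from numerical integration and is not used in any proof.

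The following theorems assume (A1)–(A4). They hold with probability tending to $1$ as $n\to\infty$, simultaneously for all $K$ such that

$$\ln^2n\le m\le n^{2/3}/\ln n. \tag{7}$$

The error terms are uniform over all data with a given $\Gamma$.

**Theorem 1.1** *There is a number $\sigma=\Theta(n)$, independent of $K$, such that $\Delta=(1+o(1))\,m^3/(3\sigma^2)$.*

**Theorem 1.2**

1. *Every certificate has at least $\rho_1^{m-o(m)}$ nodes.*
2. *With the furthest rule, the basic algorithm uses at most $\rho_1^{m+o(m)}$ nodes.*
3. *With any branching rule, it uses at most $\rho_2^{m+o(m)}$ nodes. With the smallest rule, it uses at least $\rho_2^{m-o(m)}$.*

**Theorem 1.3** *Suppose the feasible set of QMIP is covered by $N$ convex subsets of $P$, on each of which $f\ge OPT$. Then $N\ge1.1^m$.*

Thus the furthest rule has the optimal growth rate, and cutting planes cannot improve that rate. Theorem 1.3 applies to the leaves of any branching scheme, including branching by hyperplanes in a lifted space, provided each bound is obtained by minimizing $f$ over a convex set.

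Exponential lower bounds for branch-and-bound are known for special constructions [7], for random knapsack problems [3], and for perturbed cross-polytopes under general disjunctions [5]. Polynomial upper bounds hold for random $0$-$1$ programs with a fixed number of rows [4]. These results concern linear objectives. We borrow from [4] the idea of counting nodes through sets of small total cost, and from [5] the idea that a convex leaf cannot contain many suitably chosen points. Exact growth ratios are computed in [8], for an abstract model in which the effect of each branching is prescribed. For quadratic problems, the weakness of cutting planes is discussed in [2], and continuous and diagonal relaxations are compared in [11]. We have not found an earlier result that identifies the base of the exponential for the smallest tree on a family of perturbed quadratic programs.

## 2 The cost of removing variables.

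Replacing $x_j$ by $\sqrt{d_j}\,x_j$ leaves the bounds and the trees unchanged, and preserves the assumptions with a larger $\Gamma$. So from now on $d_j=1$ for all $j$.

Write $[a]_j$ for the point of $[0,u_j]$ nearest to $a$. The optimality conditions for $x^*$ give multipliers $\mu\ge0$ with $\mu^T(b-Ax^*)=0$ such that

$$x_j^*=[y_j]_j,\qquad\text{where } y=-\tfrac12(c+v^*),\quad v^*=2F^TFx^*+A^T\mu\in V. \tag{8}$$

All the randomness we need is contained in the next lemma, which is proved in the Appendix.

**Lemma 2.1** *There are constants $C,\gamma>0$, depending only on $\Gamma$, such that the following hold with probability tending to $1$.*

1. *Every interval of length $\ell$ contains at most $C(n\ell+\ln n)$ of the numbers $y_j$, and at most as many of the numbers $u_j-y_j$.*
2. *The set $R=\{j:u_j/3\le y_j\le2u_j/3\}$ satisfies $|R|\ge\gamma n$, and $\sum_{j\in R}v_j^2\ge\gamma\|v\|^2$ for all $v\in V$.*
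3. *For some $\sigma\in[\gamma n,Cn]$ and all $\ell\in[0,1]$, the number of $j$ with $0<y_j\le\ell$ differs from $\sigma\ell$ by at most $C(n\ell^2+\sqrt{n\ell\ln n}+\ln n)$.*

We assume these properties and (7) throughout, and take $n$ large. Number the variables so that $J=\{1,\dots,|J|\}$ and $x_1^*\le x_2^*\le\cdots\le x^*_{|J|}$. By part 3,

$$x_i^*=(1+o(1))\,i/\sigma\qquad\text{uniformly for }\ln^{3/2}n\le i\le n/\ln n. \tag{9}$$

Define the *weight* $w_j=(x_j^*)^2$, and write $w(D)=\sum_{j\in D}w_j$. Put $\kappa=m^3/\sigma^2$, which is $O(\ln^{-3}n)$ by (7). Then

$$G:=w_1+\cdots+w_m=(1/3+o(1))\,\kappa. \tag{10}$$

The Hessian of $f$ dominates $2I$ and $x^*$ is optimal, so

$$f(x)\ge f(x^*)+\|x-x^*\|^2\qquad\text{for all }x\in P. \tag{11}$$

We next show that this bound is nearly attained when small variables are moved. The variables in $R$ absorb the effect on the constraints and on the factors.

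**Lemma 2.2** *There is a linear map $h$, with values supported on $R$, that has the following property. Fix an integer $L$. Let $\xi$ be supported on $\{1,\dots,Lm\}$, with entries $O(m/n)$ and $x^*+\xi\ge0$. Then $\|h(\xi)\|=o(1)$, the point $x(\xi)=x^*+\xi+h(\xi)$ lies in $P$, and*

$$f(x(\xi))=f(x^*)+\|\xi\|^2+O(\kappa m/n).$$

*Proof.* For $v\in V$, let $v_R$ be $v$ with the entries outside $R$ set to zero. By Lemma 2.1(2), the map $v\mapsto\Pi v_R$ is symmetric on $V$, with eigenvalues at least $\gamma$. Solve $\Pi v_R=-\Pi\xi$ and put $h(\xi)=v_R$. Then

$$\|h(\xi)\|^2\le\|\Pi\xi\|^2/\gamma^2\le\Gamma^2\|\xi\|_1^2/(\gamma^2n)=O(m^4/n^3)=O(\kappa m/n).$$

In particular $x(\xi)$ satisfies (3). Since $\xi+h(\xi)$ is orthogonal to $V$, neither $Ax$ nor $Fx$ changes.

Only variables strictly between bounds have moved, and for these $2x_j^*+c_j=-v_j^*$ by (8). The linear part of the change in $f$ is therefore $-v^{*T}(\xi+h(\xi))=0$. The supports of $\xi$ and $h(\xi)$ are disjoint, so the quadratic part is $\|\xi\|^2+\|h(\xi)\|^2$. ∎

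For $D\subset\{1,\dots,Lm\}$, let $x^D=x(\xi)$, where $\xi_j=-x_j^*$ on $D$ and $\xi_j=0$ elsewhere. Then

$$supp(x^D)=J\setminus D,\qquad f(x^D)=f(x^*)+w(D)+O(\kappa m/n). \tag{12}$$

*Proof of Theorem 1.1.* Every feasible point vanishes on at least $m$ elements of $J$, so $\Delta\ge G$ by (11). Taking $D=\{1,\dots,m\}$ in (12) gives $\Delta\le G+O(\kappa m/n)$. Now use (10). ∎

## 3 Counting sets of small weight.

By (9), the weights are proportional to $1,4,9,\dots$, up to small errors. The data enter only through the unit $\kappa$, and this is the reason for the absolute constants. Indeed $\rho_2$ is the constant that governs partitions into distinct squares (see [10]). The constant $\rho_1$ involves a side condition on the smallest part.

We will use twice the inequality [9]

$$H(p)\le2\ln2\,\sqrt{p(1-p)}. \tag{13}$$

**Lemma 3.1** *The function $\Phi$ is finite and continuous. Moreover (6) holds, and $1<\rho_1<\rho_2$.*

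*Proof.* For $\beta>0$ let $p_\beta(s)=1/(1+e^{\beta s^2})$. For $p\in[0,1]$, the quantity

$$\beta s^2p+\ln(1+e^{-\beta s^2})-H(p) \tag{14}$$

is the relative entropy of $p$ with respect to $p_\beta(s)$. By Pinsker's inequality it is at least $2(p-p_\beta(s))^2$. Hence $\Phi(k,g)\le\beta g+I\beta^{-1/2}$, where

$$I=\int_0^\infty\ln(1+e^{-s^2})\,ds=\tfrac{\sqrt\pi}{2}(1-2^{-1/2})\,\zeta(3/2).$$

Take $\beta=(3I/2)^{2/3}>1$. Then $\int_0^\infty s^2p_\beta=I\beta^{-3/2}/2=1/3$. So $\tau=0$, $p=p_\beta$ attains the bound, and $\Phi(0,1/3)=\beta$. This is (6).

Suppose that also $\Phi(1,1/3)=\beta$. Take a maximizing sequence, and extend each $p$ by zero on $[0,\tau)$. By (14) it converges to $p_\beta$ in $L^2$, which forces $\tau\to0$. The constraint $\int s^2p\le1/3$ controls the tails, so $\int p\to\int p_\beta\le\int_0^\infty e^{-s^2}ds<1$. This contradicts $\tau+\int p\ge1$. Thus $\rho_1<\rho_2$. The choice $\tau=1$, with $p=1/2$ on $[1,3^{1/3}]$ and zero beyond, shows that $\rho_1>1$.

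For continuity, note that $\Phi$ is nonincreasing in $k$. Let $(\tau,p)$ be feasible for $(k,g)$, so that $\int p\le1+g$. Choose $\tau'$ with $\int_\tau^{\tau'}(1-p)=\epsilon$. Then $(\tau',p)$ is feasible for $(k+\epsilon,g)$, and $\tau'-\tau\le1+g+\epsilon$. By (13) and the Cauchy–Schwarz inequality, the objective drops by at most $2\sqrt{\epsilon(1+g+\epsilon)}$. So $\Phi$ is continuous in $k$. Rescaling $s$ gives $\Phi(k,g)=g^{1/3}\Phi(kg^{-1/3},1)$, and joint continuity follows. ∎

Call $(t,D)$ a *$(k,g)$-pair* if $t$ is an integer, $0\le t\le|J|$, and

$$D\subset\{t+1,\dots,|J|\},\qquad t+|D|\ge km,\qquad w(D)\le g\kappa.$$

**Lemma 3.2** *Fix $k\ge0$ and $g>0$.*

1. *There are at most $e^{(\Phi(k,g)+o(1))m}$ such pairs.*
2. *For every $\epsilon>0$ there is an integer $L$ such that, for large $n$, some $t\le Lm$ occurs in at least $e^{(\Phi(k,g)-\epsilon)m}$ pairs with $D\subset[m/L,Lm]$.*

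*Proof.* (1) There are at most $n+1=e^{o(m)}$ values of $t$. Fix one that occurs, choose $D$ uniformly among the sets paired with it, and let $p_i$ be the probability that $i\in D$. By subadditivity of entropy, the logarithm of the number of these sets is at most $\sum_iH(p_i)$.

If $p_i>0$ then $w_i\le g\kappa=O(\ln^{-3}n)$, so $i\le n/\ln n$ by (9). Put $t'=\max\{t,\lceil\ln^{3/2}n\rceil\}$ and $\tau=t'/m$. For $i>t'$, let $p(s)=p_i$ on the interval $((i-1)/m,\,i/m]$. Then $\tau+\int p\ge k$, and $\int s^2p\le g+o(1)$ by (9). Therefore

$$\sum_iH(p_i)\le\lceil\ln^{3/2}n\rceil+m\,\Phi(k,g+o(1)),$$

and we conclude by continuity.

(2) By continuity, some $(\tau,p)$ satisfies both constraints in (5) strictly and has objective above $\Phi(k,g)-\epsilon/2$. For a large integer $L>\tau$, raise $\tau$ to $\max\{\tau,1/L\}$ and set $p=0$ beyond $L$. Both properties are preserved.

Divide $(\tau,L]$ into finitely many short intervals, and replace $p$ by its average on each. This preserves $\int p$ and, by concavity, does not decrease the objective. If the intervals are short enough, the last constraint in (5) stays strict even when $s^2$ is replaced by its maximum on each interval.

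Put $t=\lfloor\tau m\rfloor$. For each interval $(s',s'']$, with value $p$, select any $\lfloor pr\rfloor$ of the $r$ integers in $(s'm,s''m]$. By (9), the union $D$ of the selections forms a $(k,g)$-pair with $t$. By Stirling's formula there are $\exp(m\int H(p)-O(\ln m))$ choices. ∎

## 4 Lower bounds.

### 4.1 Branching on variables

We first solve an idealized problem. Consider binary trees that branch on a finite set $T$ of weighted variables. At a node, let $D$ be the set branched down and $Z$ the set not yet branched on. Given numbers $k$ and $g$, call the node *open* if

$$w(D)\le g\qquad\text{and}\qquad|D|+|Z|\ge k.$$

If a node is not open, neither are its descendants. Call a tree *full* if $Z=\emptyset$ at every leaf.

**Lemma 4.1** *Among all full trees, the number of open nodes is minimized by always branching in order of nonincreasing weight.*

*Proof.* We use induction on $|T|$. Suppose the root branches on $j$. The two subtrees are instances on $T-j$, with parameters $(k-1,g-w_j)$ and $(k,g)$. By induction we may assume that both follow the same order of nonincreasing weight. The whole tree then follows one fixed order.

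For a fixed order, the open nodes at depth $r$ correspond to the subsets $D$ of the first $r$ variables with $w(D)\le g$ and $|D|\ge k-|T|+r$. The $r$ heaviest variables dominate, term by term, any other $r$ variables. So they have the fewest such subsets, and this holds for every $r$. ∎

*Proof of Theorem 1.2(1).* Fix a small $\epsilon>0$. Apply Lemma 3.2(2) with parameters $(1+\epsilon,1/3-\epsilon)$ to obtain $L$ and $t$, and put $T=\{1,\dots,Lm\}$.

Prune the given certificate as follows. When it branches on a variable outside $J$, keep only the down child. When it branches on a variable in $J\setminus T$, keep only the up child. Contracting these steps leaves a tree on $T$. Each of its leaves is a leaf $(D,U)$ of the certificate with $U\subset J$ and $D\cap J\subset T$.

We claim that no leaf is open for the parameters $(1+\epsilon)m$ and $(1/3-\epsilon)\kappa$. Suppose one is. Write $D_0=D\cap T$, and let $Z$ be the set of unbranched variables of $T$. Since $w(D_0)<G$, the number $r=m-|D_0|$ is positive. Also $|Z|-r\ge\epsilon m$. For each $r$-subset $Y$ of $Z$ define

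$$\xi^Y_j=\begin{cases}-x_j^*&j\in D_0\cup Y,\\ x_j^*\,r/(|Z|-r)&j\in Z\setminus Y,\\0&\text{otherwise.}\end{cases}$$

The entries are $O(m/n)$, so Lemma 2.2 applies. The support of $x(\xi^Y)$ is $J\setminus(D_0\cup Y)$. This set has $K$ elements, contains $U$ and avoids $D$. Hence $x(\xi^Y)\in X(D,U)$.

The average of $\xi^Y$ over $Y$ vanishes on $Z$. Since $h$ is linear, the average of the points $x(\xi^Y)$ is $x^{D_0}$. Thus $x^{D_0}\in conv\,X(D,U)$. But $f(x^{D_0})<OPT$ by (12) and Theorem 1.1, which contradicts the definition of a certificate. This proves the claim.

We can therefore extend the tree to a full tree without creating open nodes. By Lemma 4.1, it has at least as many open nodes as the tree that branches in the order $Lm,Lm-1,\dots,1$. In the latter tree, each pair $(t,D)$ supplied by Lemma 3.2(2) is an open node with $Z=\{1,\dots,t\}$. So the certificate has at least

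$$\exp\big((\Phi(1+\epsilon,1/3-\epsilon)-\epsilon)\,m\big)$$

nodes. Let $\epsilon\to0$. ∎

### 4.2 Branching by hyperplanes

*Proof of Theorem 1.3.* Let $\alpha=1/5$, $r=\lfloor\alpha m\rfloor$ and $W=\{m-r+1,\dots,m+r\}$. Let $D$ consist of $\{1,\dots,m-r\}$ and a uniformly random $r$-subset of $W$. Then $x^D$ is feasible for QMIP. Let $\Lambda$ be the index of the first covering set that contains $x^D$, and put $p_j=\Pr(j\in D\mid\Lambda)$.

The conditional mean of $x^D$ given $\Lambda$ is $x(\xi)$, where $\xi_j=-p_jx_j^*$. By convexity it lies in the same covering set. So Lemma 2.2 gives

$$G\le\Delta\le\sum_jw_jp_j^2+o(\kappa).$$

Take expectations, and write $\nu_j=\mathbf E[p_j(1-p_j)]$, which is zero outside $W$. Using (9),

$$\sum_{j\in W}w_j\nu_j\le\mathbf E[w(D)]-G+o(\kappa)=\kappa\left(\tfrac12\int_{1-\alpha}^{1+\alpha}s^2ds-\int_{1-\alpha}^1s^2ds+o(1)\right)=(\alpha^2+o(1))\,\kappa.$$

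Also $\kappa\sum_{j\in W}1/w_j=(2\alpha/(1-\alpha^2)+o(1))\,m^2$.

The entropy of $D$ is at most $\ln N+\sum_{j\in W}\mathbf E\,H(p_j)$. By (13), Jensen's inequality and the Cauchy–Schwarz inequality,

$$\log_2\binom{2r}{r}\le\log_2N+2\sum_{j\in W}\sqrt{\nu_j}\le\log_2N+2\alpha m\sqrt{\frac{2\alpha}{1-\alpha^2}}+o(m).$$

Hence $\log_2N\ge\frac25(1-\sqrt{5/12})\,m-o(m)$. The coefficient of $m$ exceeds $0.141$, while $\log_21.1<0.138$. ∎

## 5 Upper bounds.

Call a node of the basic algorithm *live* if its relaxation has value at most $OPT$. Ancestors of live nodes are live. Until an optimal solution is found, some unfathomed node contains it, so the algorithm branches only at live nodes. It therefore suffices to count these. A live node is *tight* if its solution satisfies the surrogate constraint with equality.

### 5.1 Stability of the node solutions

Reoptimization could bring in new variables, or change the order of the old ones. We show that both effects are small. Put

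$$\delta=\Gamma\sqrt{2\Delta/(\gamma n)},\qquad J'=\{j:-\delta\le y_j\le0\}.$$

Then $\delta=O((m/n)^{3/2})=o(m/n)$, and $|J'|=o(m)$ by Lemma 2.1(1).

**Lemma 5.1** *Let $(D,U)$ be a live node under any branching rule. Let $x$ be its solution and $Z=J\setminus(D\cup U)$. Then:*

1. *$w(D)\le\Delta$.*
2. *The slack of the surrogate constraint at $x$ is*
$$\sum_{j\in Z}(1-x_j^*/u_j)+|D\cap J|-m+o(m). \tag{15}$$
3. *$D\cup U\cup supp(x)\subset J\cup J'$.*
4. *If the node is not tight, then $|x_j-x_j^*|\le\delta$ for all $j\notin D$.*

*Proof.* By (11), $\|x-x^*\|^2\le\Delta$. This gives part 1, and also $\|x-x^*\|_1\le\sqrt{n\Delta}=o(m)$.

For the rest we use induction on the depth. Each branched variable was positive at an ancestor, so $D\cup U\subset J\cup J'$. Hence

$$|U|=|J|-|Z|-|D\cap J|+o(m),\qquad\sum_{j\notin U}x_j/u_j=\sum_{j\in Z}x_j^*/u_j+o(m).$$

Substituting in (4) gives part 2.

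The optimality conditions at the node give $q\in V$ and $\nu\ge0$, with $\nu=0$ unless the node is tight, such that

$$x_j=[y_j-q_j]_j\quad(j\in U),\qquad x_j=[y_j-q_j-\nu/u_j]_j\quad(j\notin D\cup U). \tag{16}$$

Since $\Delta=o(1)$, all variables of $R$ are strictly between bounds at $x$. In particular none of them is in $D$. Let $R'=R\cap U$ if the node is tight, and $R'=R$ otherwise. In both cases $q_j=x_j^*-x_j$ on $R'$.

Each element of $R\cap Z$ contributes at least $1/3$ to (15), so $|R\setminus R'|=O(m)$. By Lemma 2.1(2) and (A2),

$$\Delta\ge\sum_{j\in R'}q_j^2\ge(\gamma-O(m/n))\,\|q\|^2\ge\tfrac\gamma2\|q\|^2.$$

Using (A2) again, $\|q\|_\infty\le\delta$. Now (16) shows that $x_j=0$ whenever $y_j<-\delta$, which is part 3. When $\nu=0$ it also gives part 4. ∎

Nodes with the same set $D$ lie on one path from the root. Indeed, where two paths separate, the branching variable goes down on one and up on the other. By part 3, it follows that

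$$\text{at most }(n+1)2^{|J'|}=e^{o(m)}\text{ live nodes share the same set }D\cap J. \tag{17}$$

### 5.2 Arbitrary rules

*Proof of Theorem 1.2(3).* Fix a small $\epsilon>0$. At a live node, $(0,D\cap J)$ is a $(0,1/3+\epsilon)$-pair, by Lemma 5.1(1) and Theorem 1.1. The upper bound follows from (17) and Lemma 3.2(1), on letting $\epsilon\to0$.

Now consider the smallest rule. Apply Lemma 3.2(2) with parameters $(0,1/3-\epsilon)$, and let $D_0\subset[m/L,Lm]$ be one of the resulting sets. Let

$$B=\{j\in J\cup J':x_j^*\le x^*_{Lm}+2\delta\}.$$

By Lemma 2.1(1), $|B|=O(m)$. Walk from the root, going down when the branching variable is in $D_0$ and up otherwise. We claim that $U\subset B$ throughout, and that the walk continues until $D=D_0$.

Suppose the current node has $U\subset B$ and $D\ne D_0$. The point $x^D$ is feasible for its relaxation, because

$$|U|+\sum_jx_j^D/u_j\le|B|+|J|-|R|/4\le K.$$

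By (12), the value of the node is less than $OPT$, so the algorithm must branch there. The node is not tight, since the variables of $R\setminus U$ make (15) of order $n$.

By Lemma 5.1(4) and (9), any $i\in D_0\setminus D$ has $0<x_i\le x^*_{Lm}+\delta<u_i$. The rule selects a positive variable no larger than $x_i$. By Lemma 5.1(3) and (4), that variable lies in $B$. This proves the claim.

Distinct sets $D_0$ lead to distinct nodes, so there are at least $\exp((\Phi(0,1/3-\epsilon)-\epsilon)m)$ nodes. Let $\epsilon\to0$. ∎

### 5.3 The furthest rule

*Proof of Theorem 1.2(2).* Call a live node *regular* if none of its proper ancestors is tight. We count the regular nodes first, and then the descendants of each tight regular node.

*Regular nodes.* Put $a_j=\min\{x_j^*,u_j-x_j^*\}$. At a regular node $(D,U)$, let $\theta$ be the largest $a_j$ among the unbranched variables, or zero if there are none. Let $t$ be the number of $j\in J$ with $x_j^*<\theta-2\delta$.

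Every branched variable $i$ was selected at an ancestor that was not tight. There it was preferred to all the variables that are still unbranched. So $a_i\ge\theta-2\delta$, by Lemma 5.1(4). Consequently $1,\dots,t$ are unbranched. We claim that

$$t+|D\cap J|\ge m-o(m). \tag{18}$$

We may assume $t<m$, so that $\theta\le x_m^*+2\delta=O(m/n)$. Every unbranched variable is either *low*, with $x_j^*\le\theta$, or *high*, with $u_j-x_j^*\le\theta$. By Lemma 2.1(1), at most $t+o(m)$ variables of $J$ are low. By the same lemma, only $O(m)$ high variables are below their upper bounds, so the high variables contribute $O(m\theta)=o(m)$ to (15). Since the slack is nonnegative, (18) follows.

Thus, for every fixed $\epsilon>0$, $(t,D\cap J)$ is a $(1-\epsilon,1/3+\epsilon)$-pair. By (17) and Lemmas 3.1 and 3.2, there are at most $\rho_1^{m+o(m)}$ regular nodes.

*Descendants of a tight regular node.* At such a node $t<2m$. Otherwise the unbranched variables $1,\dots,2m$ would make (15) at least $m-o(m)$. So again $\theta=O(m/n)$. Let $Z_0$ be the set of low unbranched variables in $J\cup J'$. Then $|Z_0|=O(m)$.

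Let $(D,U)$ be a live descendant. No high variable lies in $D$, because $w(D)=o(1)$. Compare the explicit terms of (15) at the two nodes.

- Branching down on low variables raises them by $O(m\theta)=o(m)$ in total.
- Branching up on a high variable does not raise them.
- Branching up on a low variable of $J$ lowers them by at least $1/2$.

The slack is zero at the first node and nonnegative at the second. Since $|J'|=o(m)$, we get $|U\cap Z_0|=o(m)$. There are only $e^{o(m)}$ subsets of $Z_0$ of this size.

Two live descendants with the same set $U\cap Z_0$ lie on one path. For if their paths separate at a variable $j$, then $j$ is branched down for one of them, so $j\in Z_0$, and $j$ belongs to $U$ for the other only. Hence each tight regular node has at most $(n+1)e^{o(m)}=e^{o(m)}$ live descendants.

Every live node is regular or descends from a tight regular node. This concludes the proof. ∎

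## 6 Comparison with computational experience.

Table 1 is computed from the last five rows of Table 3 in [1].

| $K$ | $10^4\Delta$ | cube root | nodes | ratio |
|---|---|---|---|---|
| 34 | 326 | 6.88 | 615 | |
| 33 | 542 | 8.15 | 1810 | 2.94 |
| 32 | 840 | 9.44 | 4909 | 2.71 |
| 31 | 1250 | 10.77 | 16469 | 3.35 |
| 30 | 1737 | 12.02 | 44381 | 2.69 |

Table 1: Gap and tree size for problem 11 of [1].

The cube roots are nearly equally spaced, as the cubic law suggests, and the node counts grow geometrically. The observed ratios are near $\rho_2$ rather than $\rho_1$. Our theorems do not account for this, and they do not apply to that instance. It has only 43 positive variables at the root, a minimum transaction level, and some zero diagonal entries, and its branching rule was not scaled by $\sqrt{d_j}$.

The restriction to bounds obtained from $f$ itself is essential. The perspective reformulation [6] replaces $x_j^2$ by $x_j^2/z_j$, where $0\le z_j\le1$ and $\sum_jz_j\le K$. By (11), its objective at any $x\in P$ is at least

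$$f(x^*)+\sum_j\left(x_j^2/z_j-2x_jx_j^*+w_j\right)\ \ge\ f(x^*)+\sum_jw_j(1-z_j)\ \ge\ f(x^*)+G.$$

So its root bound closes all but a fraction $O(m/n)$ of the gap.

Finally, Theorems 1.2 and 1.3 place the best growth rate for general convex branching between $1.1$ and $\rho_1$. We have not determined its value.

## Appendix – The distribution of the small variables

Here we prove Lemma 2.1. All constants depend only on $\Gamma$. With probability tending to $1$ we have $\|c\|_1=O(n)$, and we assume this.

We first show that $v^*$ is bounded. Let $g=2x^*+c+v^*$. By (8), $g_j>0$ implies $x_j^*=0$, and $g_j<0$ implies $x_j^*=u_j$. So (A3) gives $g^T(x^0-x^*)\ge\|g\|_1/\Gamma$. On the other hand,

$$v^{*T}(x^0-x^*)=2(Fx^*)^T(Fx^0-Fx^*)+\mu^T(Ax^0-b)\le\tfrac12\|Fx^0\|^2=O(n),$$

and $(2x^*+c)^T(x^0-x^*)=O(n)$. Hence $\|g\|_1=O(n)$, and so $\|v^*\|_1=O(n)$. By (A2),

$$n\|v^*\|_\infty^2\le\Gamma^2\|v^*\|^2\le\Gamma^2\|v^*\|_\infty\|v^*\|_1.$$

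Thus $\|v^*\|_\infty\le C_0$ for a constant $C_0$.

The vector $v^*$ depends on $c$, so we pass to a net. The set $\{v\in V:\|v\|_\infty\le C_0\}$ has dimension at most $\Gamma^2$. It therefore has a $1/n$-net, in the maximum norm, with $n^{O(1)}$ points. For a fixed net point $v$, the numbers $y_j(v)=-(c_j+v_j)/2$ are independent and normal. Uniformly in $j$ and $v$, their densities are bounded, Lipschitz, and bounded away from zero on $[0,\Gamma]$.

Consider the $n^{O(1)}$ intervals whose endpoints are multiples of $1/n$ in $[-n^2,n^2]$. For each interval and each net point, count the $y_j(v)$ that fall in the interval, and likewise the $u_j-y_j(v)$. By Bernstein's inequality and a union bound, with probability tending to $1$ every such count is within $O(\sqrt{M\ln n}+\ln n)$ of its mean $M$.

Now let $v$ be a net point nearest to $v^*$, so that $|y_j-y_j(v)|\le1/n$ for all $j$. For an interval of length $\ell$, the mean is $O(n\ell)$. For the interval $(0,\ell]$, the mean count of the $y_j(v)$ is $\sigma\ell+O(n\ell^2)$, where $\sigma=\Theta(n)$ is the sum of their densities at $0$. Enlarging or shrinking an interval by $O(1/n)$ changes the mean by $O(1)$. Parts 1 and 3 follow.

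For part 2, let $R(v)=\{j:0.4u_j\le y_j(v)\le0.6u_j\}$. For a fixed net point, the indices belong to $R(v)$ independently, each with probability at least some constant $2\gamma$. Let $b_1^T,\dots,b_n^T$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Then $\sum_jb_jb_j^T$ is the identity, and $\|b_j\|^2\le\Gamma^2/n$.

The matrix $\sum_{j\in R(v)}b_jb_j^T$ has bounded order, and its mean dominates $2\gamma$ times the identity. By Hoeffding's inequality, with probability $1-e^{-\Omega(n^{1/3})}$ all its entries are within $n^{-1/3}$ of their means and $|R(v)|\ge\gamma n$. A union bound makes this true at all net points. For the net point nearest to $v^*$ we have $R(v)\subset R$, and part 2 follows. ∎

## References

[1] D. Bienstock, Computational study of a family of mixed-integer quadratic programming problems, *Math. Programming* **74**, 121-140 (1996).

[2] D. Bienstock, Eigenvalue techniques for convex objective, nonconvex optimization problems, *Proceedings of IPCO XIV*, 29-42 (2010).

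[3] V. Chvátal, Hard knapsack problems, *Operations Research* **28**, 1402-1411 (1980).

[4] S.S. Dey, Y. Dubey and M. Molinaro, Branch-and-bound solves random binary IPs in poly(n)-time, *Math. Programming* **200**, 569-587 (2023).

[5] S.S. Dey, Y. Dubey and M. Molinaro, Lower bounds on the size of general branch-and-bound trees, *Math. Programming* **198**, 539-559 (2023).

[6] A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0-1 mixed integer programs, *Math. Programming* **106**, 225-236 (2006).

[7] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, *Math. Programming* **6**, 105-109 (1974).

[8] P. Le Bodic and G.L. Nemhauser, An abstract model for branching and its application to mixed integer programming, *Math. Programming* **166**, 369-405 (2017).

[9] J. Lin, Divergence measures based on the Shannon entropy, *IEEE Trans. Information Theory* **37**, 145-151 (1991).

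[10] K.F. Roth and G. Szekeres, Some asymptotic formulae in the theory of partitions, *Quart. J. Math.* **5**, 241-259 (1954).

[11] D. Wei, On two relaxations of quadratically-constrained cardinality minimization, arXiv:1210.5225 (2012).
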